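\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\Res}{Res}
\newcommand{\M}[1]{\langle #1\rangle}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\srho}{\rho_{\mathrm{strong}}}

\title{Local rank and uniqueness barriers\\
for Kronecker powers of a bilinear algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the local rigidity of a bilinear algorithm survives recursion.
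Suppose that any $\kappa\ge2$ factor vectors in one mode of a decomposition $D$
are independent. Over every field, all Kronecker powers of $D$ then have the same
shortening frontier as $D$ through level $\min(|D|,3\kappa-2)$. Over $\bbC$ this
is optimal for even $\kappa$: there are such decompositions of matrix
multiplication with arbitrarily large rank radius whose powers, from the square
on, have rank radius exactly $3\kappa-2$. For odd $\kappa$ it is optimal to within
one. For the $48$-term decomposition $D(2)$ of $4\times4$ matrix multiplication
over $\bbC$, we use Agarwal's certified span bounds and radii to show that the
frontier is unchanged through level $15$. Every power of $D(2)$ has strong radius
exactly $11$ and rank radius at least $12$. The proofs rest on a rank inequality
for decompositions with no vanishing subsum. It gives a version of the
Lovitz--Petrov criterion relative to an arbitrary block of unknown rank.
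\end{abstract}

\section{Introduction and results}

Does recursion make a bilinear algorithm easier to improve locally? For a
decomposition $D$ of a three-way tensor, Agarwal \cite{Ag} introduced the
shortening frontier $\Delta_D(k)$, the largest number of summands that can be
saved by replacing $k$ of them. The rank radius $\rho(D)$ is the last level at
which nothing can be saved. The strong radius $\srho(D)$ is the last level at
which there is not even a replacement of equal length. For the rational $48$-term
decomposition $D(2)$ of $\M{4,4,4}$ \cite{DPS,LWH}, he proved $\rho(D(2))\ge12$
and $\srho(D(2))=11$ over $\bbC$.

The algorithm applied to large matrices, however, is the Kronecker power
$D^{\otimes m}$. It contains copies of $D$ and inherits all their replacements.
The question is whether it acquires new small ones. The product bounds of
\cite[Prop.~2.4, Cor.~2.5]{Ag} construct savings in a power but exclude none, and
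no finite census covers all $m$.

Call $D$ \emph{$\kappa$-independent} if, in each mode, any $\kappa$ or fewer of
its factor vectors are independent. For $\kappa\ge2$ our general answer is
\[
 \Delta_{D^{\otimes m}}(k)=\Delta_D(k)
 \qquad\text{for all }m\ge1\text{ and }k\le\min(|D|,3\kappa-2).
\]
Over $\bbC$ and for even $\kappa$, this can fail at level $3\kappa-1$, however
large $\rho(D)$ is. A large strong radius does not prevent a collapse either: it
can be arbitrarily large while $D^{\otimes3}$ is shortened by changing $2000$
summands. For $D(2)$ the barriers do survive. Over $\bbC$ and for every $m\ge1$,
\[
 \srho(D(2)^{\otimes m})=11,\qquad \rho(D(2)^{\otimes m})\ge12,\qquad
 \Delta_{D(2)^{\otimes m}}(k)=\Delta_{D(2)}(k)\quad(k\le15).
\]
These three statements take the computer-certified facts about $D(2)$ from
\cite{Ag} as input. They need no further computation.

The frontier identities hold whether or not the values $\Delta_D(k)$ are known,
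so they cannot come from a criterion that only certifies minimality. The main
tool is instead a localization theorem, which compares the rank defect of a block
with that of any sub-block using only dimensions of factor spans. For a one-term
sub-block it recovers the criterion of Lovitz and Petrov \cite{LP}. The examples
adapt identities of Christandl, Jensen and Zuiddam \cite{CJZ} and of Pan
\cite{Pan}. Section~\ref{sec:compare} discusses these relations, and
Table~\ref{tab:scope} gives the scope of each result.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Base $D$ & Conclusion for $D^{\otimes m}$ & Proof\\
\midrule
every $\kappa$-independent $D$ & $\rho\ge\min(\rho(D),3\kappa-2)$
  & Theorem~\ref{thm:product}\\
 & $\srho\ge\min(\srho(D),3\kappa-3)$ & \\
some such $D$ with $\rho(D)\ge L$ & $\rho\le2\lceil3\kappa/2\rceil-2$ for $m\ge2$
  & Theorem~\ref{thm:sharp}\\
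some such $D$ with $\srho(D)\ge L$ & $\rho<2(6\kappa-2)^3$ for $m\ge3$
  & Proposition~\ref{prop:strong}\\
$D(2)$ & $\srho=11$ and $\rho\ge12$ & Corollary~\ref{cor:48}\\
\bottomrule
\end{tabular}
\caption{Here $\kappa\ge2$ and $L$ is arbitrary. Theorem~\ref{thm:product} holds
over every field. The other rows are over $\bbC$.}
\label{tab:scope}
\end{table}

\section{Localization of the defect}\label{sec:local}

Let $A,B,C$ be finite-dimensional spaces over a field $\bbK$. A decomposition is
a finite indexed family of nonzero tensors $a\otimes b\otimes c$. Subsets are
subfamilies, and decompositions are compared as multisets of tensors. For a
family $S$, let $T_S$ be its sum and let $d(S)$ be the sum of the dimensions of
its three factor spans. Its \emph{defect} and \emph{slack} are
\[
 \delta(S)=|S|-\rank T_S,\qquad s(S)=d(S)-2|S|.
\]
A single term has slack $1$. We call $S$ \emph{minimal} if $\delta(S)=0$. By
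subadditivity of rank, $\delta$ is monotone under inclusion and superadditive on
disjoint unions.

\begin{definition}[\cite{Ag}]
For $0\le k\le|D|$, let $\Delta_D(k)$ be the largest defect of a $k$-subset of
$D$. The rank radius $\rho(D)$ is the largest $k\le|D|$ with $\Delta_D(k)=0$. The
strong radius $\srho(D)$ is the largest $k\le|D|$ such that every subset with at
most $k$ terms is the unique minimal decomposition of its sum.
\end{definition}

The \emph{supports} of a tensor $H$ are the smallest subspaces of $A,B,C$ whose
tensor product contains $H$. Write $\mr(H)$ for the sum of their dimensions. The
supports of $T_S$ lie in the factor spans of $S$. The next theorem says that each
further dimension costs one summand.

\begin{theorem}[Excess dimension]\label{thm:excess}
If no nonempty subset of a decomposition $E$ sums to zero, then
\[
 \delta(E)\ge d(E)-\mr(T_E).
\]
In particular, the factors of a minimal decomposition lie in the supports of its
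sum.
\end{theorem}

\begin{proof}
Put $H=T_E$ and use induction on $|E|$. If all factors lie in the supports of
$H$, there is nothing to prove. Otherwise, after permuting modes, some term $x$
has first factor $a$ outside the $A$-support of $H$. Choose a projection $\pi$ of
$A$ with kernel $\bbK a$ that fixes this support, and let it act on the first
mode. Let $K\subseteq E$ be maximal subject to $x\in K$ and $\pi T_K=0$, and put
$E'=E\setminus K$.

Then $\pi T_{E'}=H\ne0$, so $E'$ is nonempty. By maximality of $K$, no nonempty
subset of $\pi E'$ sums to zero. Induction applies to $\pi E'$ and to $K$. Since
$T_K\ne0$, it gives
\[
 d(\pi E')\le\mr(H)+|E'|-\rank H,\qquad d(K)\le\mr(T_K)+|K|-1 .
\]
Let $A',B',C'$ be the factor spans of $E'$, with $a$ adjoined to the first. Their
dimensions sum to $d(\pi E')+1$. Since $\pi A'\subseteq A'$, the space
$A'\otimes B'\otimes C'$ contains both $T_{E'}$ and $H$, and hence
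$T_K=H-T_{E'}$. The supports of $T_K$ therefore lie in $A',B',C'$ as well as in
the factor spans of $K$. Consequently
\[
 d(E)\le d(\pi E')+1+d(K)-\mr(T_K)\le\mr(H)+|E|-\rank H.\qedhere
\]
\end{proof}

Let $Y$ be a minimal decomposition of $T_S$. Partition the family $S\sqcup(-Y)$
into inclusion-minimal nonempty subsets $S_j\sqcup(-Y_j)$ with sum zero. Each
$Y_j$ is a minimal decomposition of $T_{S_j}$, so each $S_j$ is nonempty, and
\begin{equation}\label{eq:pieces}
 \delta(S)=\sum_j\delta(S_j).
\end{equation}
We call the sets $S_j$ the \emph{pieces} of $S$ for $Y$, and call any set arising
in this way a piece. A one-term piece has $Y_j=S_j$.

\begin{theorem}[Localization]\label{thm:local}
If $S$ is a piece and $F\subseteq S$ is nonempty, then
\[
 0\le\delta(S)-\delta(F)\le s(F)-s(S).
\]
In particular $s(S)\le s(F)$, and $s(S)\le1-\delta(S)$.
\end{theorem}

\begin{proof}
The first inequality is monotonicity. For the second, assume $F\ne S$. Let $Y$ be
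a minimal decomposition of $T_S$ such that no proper nonempty subset of
$S\sqcup(-Y)$ sums to zero. The family $E=Y\sqcup(-(S\setminus F))$ has sum $T_F$
and satisfies the hypothesis of Theorem~\ref{thm:excess}. The supports of $T_F$
lie in the factor spans of both $E$ and $F$. Hence
\[
 d(S)\le d(F)+d(E)-\mr(T_F)\le d(F)+|Y|+|S|-|F|-\rank T_F .
\]
Substitute $|Y|=|S|-\delta(S)$ and $\rank T_F=|F|-\delta(F)$. For the last
assertion take $|F|=1$.
\end{proof}

\begin{corollary}[Lovitz--Petrov \cite{LP}]\label{cor:lp}
If $s(U)\ge1$ for every nonempty $U\subseteq G$, then $G$ is minimal. If
$s(U)\ge2$ for every $U\subseteq G$ with $|U|\ge2$, then $G$ is the unique
minimal decomposition of $T_G$.
\end{corollary}

\begin{proof}
In the first case every piece has defect zero. In the second every piece has one
term.
\end{proof}

\begin{corollary}[Relative criterion]\label{cor:relative}
Let $F$ be any decomposition and let $G$ be minimal. If
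$d(F\sqcup U)\ge d(F)+2|U|$ for every $U\subseteq G$, then
$\delta(F\sqcup G)=\delta(F)$.
\end{corollary}

\begin{proof}
Let $S_j$ be a piece of $F\sqcup G$ and put $F_j=S_j\cap F$. If $F_j$ is empty,
then $\delta(S_j)=0$. Otherwise submodularity of $d$ gives $s(S_j)\ge s(F_j)$, so
$\delta(S_j)=\delta(F_j)$. By \eqref{eq:pieces} and superadditivity,
$\delta(F\sqcup G)\le\delta(F)$. Monotonicity gives equality.
\end{proof}

\section{Kronecker products}\label{sec:product}

Write $\boxtimes$ for the Kronecker product of tensors. The decomposition
$D_1\otimes\dots\otimes D_m$ consists of the terms
$x_1\boxtimes\dots\boxtimes x_m$ with $x_i\in D_i$. A \emph{line} is the subset
obtained by fixing all indices but one. Distinct lines share at most one term. A
line is the image of some $D_i$ under injective linear maps in the three modes.
Such maps preserve slack and defect. By Theorem~\ref{thm:excess}, they also match
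the minimal decompositions of corresponding partial sums.

\begin{lemma}\label{lem:circuits}
Fix a mode, and suppose that any $\kappa$ or fewer factor vectors of each $D_i$
in that mode are independent. In the same mode of $D_1\otimes\dots\otimes D_m$:

\emph{(a)} any $\kappa$ or fewer terms are independent;

\emph{(b)} any $\kappa-1$ or fewer terms off a line are independent modulo the
span of that line;

\emph{(c)} every inclusion-minimal dependent set with fewer than $2\kappa$ terms
lies in a line.
\end{lemma}

\begin{proof}
Use induction on $m$ and write the product as $D_1\otimes D'$. For (a), the terms
lie in a product of two independent families.

For (b), reorder the $D_i$ so that the line has a fixed $D'$-index. Together with
the given terms it involves at most $\kappa$ indices of $D'$. Their vectors are
independent, so a relation splits according to the $D'$-index. Each part off the
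line has fewer than $\kappa$ terms and is trivial.

For (c), write the relation as $\sum_{t\in Z}\lambda_t\,a_t\otimes a_t'=0$ with
all $\lambda_t\ne0$. By Sylvester's rank inequality, the dimensions spanned by the
$a_t$ and by the $a'_t$ sum to at most $|Z|<2\kappa$. One of them is less than
$\kappa$. On that side fewer than $\kappa$ indices occur, and their vectors are
independent. The relation splits by index, so only one index occurs. Thus $Z$
lies in a copy of $D_1$ or of $D'$, and induction applies.
\end{proof}

\begin{theorem}[Persistence]\label{thm:product}
Let $D_1,\dots,D_m$ be $\kappa$-independent decompositions over any field, with
$\kappa\ge2$, and let $S\subseteq D_1\otimes\dots\otimes D_m$.

\emph{(a)} If $|S|\le3\kappa-2$, then $\delta(S)=\delta(S\cap\Lambda)$ for some
line $\Lambda$.

\emph{(b)} If $|S|\le3\kappa-3$, then every piece of $S$ lies in a line.

\noindent
Hence a $\kappa$-independent $D$ satisfies
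$\Delta_{D^{\otimes m}}(k)=\Delta_D(k)$ for $k\le\min(|D|,3\kappa-2)$, and
$\srho(D^{\otimes m})\ge\min(\srho(D),3\kappa-3)$.
\end{theorem}

\begin{proof}
Consider a piece $R$ with $n$ terms. Let $F$ be a largest intersection of $R$ with
a line and put $g=n-|F|$. Lemma~\ref{lem:circuits}(b) gives
$d(R)\ge d(F)+3\min(g,\kappa-1)$, that is,
\begin{equation}\label{eq:near}
 s(R)-s(F)\ge\min(g,\,3\kappa-3-2g).
\end{equation}
If $g\ge\kappa-1$, then $R$ contains $\min(n,2\kappa-1)$ terms with at most
$\kappa$ on any line. Indeed, any choice works when $|F|\le\kappa$; otherwise take
$\kappa$ terms of $F$ and $\kappa-1$ terms outside it. By
Lemma~\ref{lem:circuits}(a) and (c), these are independent in each mode. Thus
\begin{equation}\label{eq:far}
 s(R)\ge\min(n,\,6\kappa-3-2n)\qquad\text{if }g\ge\kappa-1.
\end{equation}

(a) Assume $\delta(S)>0$. A piece $R$ of positive defect has $s(R)\le0$. Since
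$d(R)\ge3\min(n,\kappa)$, this forces $n\ge3\kappa/2$. So there is exactly one
such piece, and $\delta(S)=\delta(R)$. If $2g>3\kappa-3$, then \eqref{eq:far}
gives $s(R)\ge1$, which is impossible. Hence $s(R)\ge s(F)$ by \eqref{eq:near},
and Theorem~\ref{thm:local} gives $\delta(R)=\delta(F)$. Take a line $\Lambda$
containing $F$.

(b) Suppose $g\ge1$. If $2g<3\kappa-3$, then $s(R)>s(F)$ by \eqref{eq:near}.
Otherwise $s(R)\ge2$ by \eqref{eq:far}. Both contradict Theorem~\ref{thm:local}.

The last assertions follow because every line of $D^{\otimes m}$ is a copy of $D$.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

From now on work over $\bbC$, unless another field is named. The first lemma
places any block inside a decomposition of matrix multiplication. The resulting
decompositions are long; they serve only as counterexamples.

\begin{lemma}\label{lem:embed}
Let $P$ be $\kappa$-independent and let $L\ge\kappa$. For large $N$ there is a
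$\kappa$-independent decomposition $D=P\sqcup G$ of $\M{N,N,N}$, with $P$ embedded
by injective linear maps and $|G|\ge L$, such that
\[
 s(U\sqcup V)=s(U)+|V|,\qquad \delta(U\sqcup V)=\delta(U)
\]
whenever $U\subseteq P$, $V\subseteq G$ and $|V|\le L$.
\end{lemma}

\begin{proof}
Embed the factor spans of $P$ with codimension at least $L$ in spaces $A,B,C$ of
dimension $N^2$. Choose $N^4+L$ general pairs $(a_t,b_t)$. Any $N^4$ of the
products $a_t\otimes b_t$ form a basis of $A\otimes B$. The solutions $(c_t)$ of
\[
 \sum_t a_t\otimes b_t\otimes c_t=\M{N,N,N}-T_P
\]
therefore form an affine space on which any $L$ of the vectors $c_t$ can be
prescribed freely. Let $G$ come from a general solution. In each mode, any $L$
factors of $G$ are then independent modulo the factor span of $P$. This gives
$\kappa$-independence and the slack identity. The defect identity follows from
Corollaries~\ref{cor:lp} and~\ref{cor:relative}.
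\end{proof}

\begin{theorem}[Collapse of the rank radius]\label{thm:sharp}
For all $\kappa\ge2$ and all $L$, there is a $\kappa$-independent complex
decomposition $D$ of some $\M{N,N,N}$ such that $\rho(D)\ge L$ and
\[
 3\kappa-2\le\rho(D^{\otimes m})\le2\lceil3\kappa/2\rceil-2
 \qquad\text{for all }m\ge2 .
\]
The two bounds agree when $\kappa$ is even.
\end{theorem}

\begin{proof}
Put $q=\lceil3\kappa/2\rceil-1$, $k_1=k_2=\kappa$ and $k_3=2q+2-2\kappa$. Then
$\kappa\le k_i\le q$ and $k_1+k_2+k_3=2q+2$. Let
$Q(z)=z^2\prod_{j=1}^{q-2}(z-j)$. On triples of polynomials with
$\deg\varphi_i<k_i$, define the trilinear forms
\[
 H_\lambda(\varphi_1,\varphi_2,\varphi_3)
 =\sum_{w\in\bbC}\Res_{z=w}\frac{\varphi_1\varphi_2\varphi_3}{Q-\lambda},
 \qquad
 x(\varphi_1,\varphi_2,\varphi_3)=\prod_{i=1}^3[z^{k_i-1}]\varphi_i .
\]
We have $\deg(\varphi_1\varphi_2\varphi_3)\le2q-1$ and
$(Q-\lambda)^{-1}-Q^{-1}=\lambda z^{-2q}+O(z^{-2q-1})$ at infinity. Therefore
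\begin{equation}\label{eq:line}
 H_\lambda=H_0+\lambda x .
\end{equation}
If $Q-\lambda$ has simple roots, then $H_\lambda$ is a sum of $q$ rank-one forms,
given by evaluation at those roots.

We claim that $\rank H_0=q+1$. The residue at $0$ is
$\alpha(\varphi_1\varphi_2\varphi_3)'(0)+\beta(\varphi_1\varphi_2\varphi_3)(0)$
with $\alpha\ne0$. Up to changes of basis this is the $2\times2\times2$ tensor
$W$, which has rank three. Let $F$ be a minimal decomposition of it, and let $G$
consist of the $q-2$ evaluation terms at the other roots of $Q$. For
$U\subseteq G$ with $|U|=u$, Hermite interpolation gives
\[
 d(U)=\sum_i\min(u,k_i),\qquad d(F\sqcup U)-d(F)=\sum_i\min(u,k_i-2).
\]
Both sums are concave in $u$. The first exceeds $2u$ at $u=1$ and $u=q$, so $G$
is minimal by Corollary~\ref{cor:lp}. The second equals $2u$ at $u=0$ and
$u=q-2$. Corollary~\ref{cor:relative} now proves the claim.

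Choose $\lambda\ne0$ such that $Q-\lambda$ and $Q-2\lambda$ have simple roots. Let
$P$ consist of the $q$ evaluation terms of $H_{2\lambda}$ and the term
$y=-2\lambda x$. By \eqref{eq:line}, $T_P=H_0$, so $P$ is minimal. Its factors are
evaluations at distinct points of $\bbC\cup\{\infty\}$, so it is
$\kappa$-independent. Apply Lemma~\ref{lem:embed}, assuming as we may that
$L\ge3\kappa$. This gives $D\supseteq P$ with $\rho(D)\ge L$, and the lower bound
follows from Theorem~\ref{thm:product}.

Consider the $2q+1$ terms of $P\otimes P$ having $y$ in at least one position.
Since $H_0-y/2=H_\lambda$, their sum is
\[
 y\boxtimes H_0+H_0\boxtimes y-y\boxtimes y
 =y\boxtimes H_\lambda+H_\lambda\boxtimes y ,
\]
which has rank at most $2q$. Every $D^{\otimes m}$ with $m\ge2$ contains a copy of
this block.
\end{proof}

The block $P$ above is minimal but not unique. The next construction shows that
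uniqueness does not prevent a collapse, even when Corollary~\ref{cor:lp}
certifies it.

\begin{proposition}[Collapse from a large strong radius]\label{prop:strong}
For all $\kappa\ge2$ and all $L$, there is a $\kappa$-independent complex
decomposition $D$ of some $\M{N,N,N}$ with $\srho(D)\ge L$ and
$\rho(D^{\otimes m})<2(6\kappa-2)^3$ for all $m\ge3$.
\end{proposition}

\begin{proof}
Put $p=6\kappa-2$ and $v_i=(1,i,\dots,i^{\kappa-1})$ for $1\le i\le p$. Let $P$ be
the direct sum of the three families
\[
 P_1=(v_i\otimes e_i\otimes e_i)_i,\qquad
 P_2=(e_i\otimes v_i\otimes e_i)_i,\qquad
 P_3=(e_i\otimes e_i\otimes v_i)_i .
\]
It is $\kappa$-independent, and $s(U)=\sum_j\min(|U\cap P_j|,\kappa)$ for
$U\subseteq P$. Assume $L\ge\kappa$ and take $D$ from Lemma~\ref{lem:embed}. Every
subset of $D$ with between $2$ and $L$ terms has slack at least $2$. Hence
$\srho(D)\ge L$.

Index the blocks $P_1\otimes P_2\otimes P_3$ and $P_3\otimes P_1\otimes P_2$ of
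$D^{\otimes3}$ by $(i,j,k)$. Omitting tensor signs, their terms are $abc$ and
$a'b'c'$, where in the respective coordinate spaces
\[
 a=v_ie_je_k,\quad b=e_iv_je_k,\quad c=e_ie_jv_k,\qquad
 c'=v_ie_je_k,\quad a'=e_iv_je_k,\quad b'=e_ie_jv_k .
\]
Sum Pan's identity
\[
 abc+a'b'c'=(a+a')(b+b')(c+c')-a(b+b')c'-a'b(c+c')-(a+a')b'c
\]
over $(i,j,k)$. For fixed $j,k$, the pair $a\otimes c'$ is a polynomial in $i$ of
degree at most $2\kappa-2$. These pairs therefore span at most $(2\kappa-1)p^2$
dimensions. Regrouping along a basis chosen among them bounds the rank of the
first correction by this number. The pairs $a'\otimes b$ and $b'\otimes c$ do the
same for the other two. So the sum of the $2p^3$ terms has rank at most
$p^3+(6\kappa-3)p^2<2p^3$. Higher powers contain a copy of this block.
\end{proof}

\section{The 48-multiplication algorithm at every depth}\label{sec:48}

The decomposition $D(2)$ has dependent triples in its first mode, so
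Theorem~\ref{thm:product} reaches only level four. We use its finer span profile.
Write $e(U)=3|U|-d(U)=|U|-s(U)$ for the total nullity of $U$ in the three modes,
and define $f(n)$ and $\bar e(n)=n-f(n)$ by
\[
\begin{array}{c|ccccccccccc}
 n        &1&2&3&4&5&6&7&8&9&10&11\\\hline
 f(n)     &1&2&2&3&3&2&3&2&2&1&1\\
 \bar e(n)&0&0&1&1&2&4&4&6&7&9&10
\end{array}
\]

\begin{definition}
A complex decomposition is \emph{admissible} if $s(U)\ge f(|U|)$ for all subsets
with $1\le|U|\le11$, and any three of its factor vectors are independent in mode
$B$ and in mode $C$.
\end{definition}

In an admissible decomposition, any two terms are independent in every mode, and
any four have total nullity at most one. We use the following certified facts.

\begin{proposition}[Agarwal \cite{Ag}]\label{prop:input}
$D(2)$ is admissible, $\srho(D(2))=11$, and $\rho(D(2))\ge12$.
\end{proposition}

In \cite{Ag}, independence of triples is Theorem~4.3. The census proving
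Theorem~4.11 gives $s(U)\ge2$ for $2\le|U|\le9$, with equality only at sizes
$2,3,6,8,9$. The bounds $d(U)\ge21$ at size ten and $d(U)\ge23$ at size eleven are
in Proposition~4.12 and Section~7. The radii are Proposition~8.1 and Theorem~9.1.

For the next two lemmas let $D,E$ be admissible, and let $S\subseteq D\otimes E$
have $n\le15$ terms. A \emph{row} of $S$ is a nonempty class of terms with the
same $D$-index, and a \emph{column} is one with the same $E$-index. Suppose $S$
has $u\ge2$ rows and $v\ge2$ columns.

\begin{lemma}[Few rows or few columns]\label{lem:few}
Suppose $\min(u,v)\le11$. Then either $s(S)\ge2$, or $s(S)>s(F)$ for a row or
column $F$ with at least twelve terms. If $n\le11$, then $s(S)\ge f(n)$.
\end{lemma}

\begin{proof}
By symmetry assume $u\le11$. Order the rows $S_1,\dots,S_u$ by size,
$\lambda_1\ge\dots\ge\lambda_u$. Let $U_j\subseteq D$ index the rows with at least
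$j$ terms, and put $\mu_j=|U_j|$.

In a fixed mode, select a basis $I$ greedily from the $D$-factors of the rows,
taken in this order. The spans of the rows in $I$ form a direct sum. So the
nullity of $S$ is at most the sum of the nullities of its rows, plus
$\sum_{i\notin I}\lambda_i=\sum_j|U_j\setminus I|$. Each $U_j$ is an initial
segment, so $|U_j\setminus I|$ is its nullity. Summing over modes gives
$e(S)\le\sum_ie(S_i)+\sum_je(U_j)$. Since $\lambda_2\le7$, it follows that
\[
 s(S)-s(S_1)\ge\sum_{i\ge2}f(\lambda_i)-\sum_{j\le\lambda_2}\bar e(\mu_j)
 =\sum_{j\le\lambda_2}\gamma_j,
\]
where $\gamma_j=(f(j)-f(j-1))(\mu_j-1)-\bar e(\mu_j)$ and $f(0)=0$.

For each $j$ in this sum, $2\le\mu_j\le15/j$. The table gives $\gamma_1=f(u)-1$
and $\gamma_2\ge1$. It gives $\gamma_3\ge-1$ unless $\mu=(5,5,5)$, where
$\gamma_2=2$ and $\gamma_3=-2$. Further $\gamma_4=1$, $\gamma_6=-1$ and
$\gamma_7=1$. Finally $\gamma_5=0$ unless $\mu=(3,3,3,3,3)$, where $\gamma_5=-1$
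is the last term. In every case the terms with $j\ge2$ have nonnegative sum. Hence
\[
 s(S)\ge s(S_1)+f(u)-1 .
\]

If $\lambda_1\ge2$ and $u\le9$, this gives $s(S)>s(S_1)$. Then $s(S)\ge2$ when
$\lambda_1\le11$, and $s(S)\ge3$ when $\lambda_1\le9$. If $\lambda_1\ge2$ and
$u\in\{10,11\}$, then $n\ge11$ and $\lambda_1\le6$, so $s(S)\ge s(S_1)\ge2$.

It remains to treat $\lambda_1=1$, where $n=u\le11$. Let $F$ be a column. In each
mode choose a functional on the factor space of $E$ that vanishes on the vector of
this column and on that of no other column. Contraction kills $F$ and sends the
other terms to nonzero multiples of their $D$-factors. These belong to distinct
terms of $D$, so $s(S)\ge f(|F|)+f(n-|F|)$. This is at least $2$, and at least $3$
when $3\le n\le9$. Both assertions follow.
\end{proof}

For the remaining case we need two published results. A family of vectors is
\emph{connected} if it has no partition into two nonempty parts whose spans form
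a direct sum. Every family is partitioned into connected components, whose spans
form a direct sum. The two-factor case of \cite[Thm.~4]{LP} says that a connected
family of nonzero vectors $a_t\otimes a'_t$ satisfies
\begin{equation}\label{eq:split}
 h\ge h_1+h_2-1,
\end{equation}
where $h,h_1,h_2$ are the dimensions spanned by the $a_t\otimes a'_t$, the $a_t$
and the $a'_t$. The matroid partition theorem \cite{EF} says that a set is the
union of bases of two matroids on it, with rank functions $r_1,r_2$, if
$r_1(X)+r_2(X)\ge|X|$ for every subset $X$.

\begin{lemma}[Many rows and many columns]\label{lem:many}
If $u,v\ge12$, then $s(S)\ge2$.
\end{lemma}

\begin{proof}
Take a counterexample with $n$ least, so that $d(S)\le2n+1$. We have $n-u\le3$ and
$n-v\le3$, so rows and columns have at most four terms. Deleting any term leaves a
set of slack at least $2$, by the choice of $n$ or by Lemma~\ref{lem:few}. Hence
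each term is a singleton component in at most one mode.

Over the three modes together, let $\sigma$ be the number of singleton components
of $S$, and let $c$ be the number of other components $Z$. Write $h(Z)$ for the
dimension spanned by $Z$ in its mode. Then $d(S)=\sigma+\sum_Zh(Z)$.

We can write $S=S'\cup S''$, where $S'$ has eleven terms in distinct rows and
$S''$ has eleven terms in distinct columns. To see this, let $r_1(X)$ and $r_2(X)$
count the rows and columns met by $X$, each truncated at $11$. If $|X|\ge6$, then
$r_1(X)+r_2(X)\ge2\min(11,|X|-3)\ge|X|$. If $|X|\le5$, the sum is at least
$\lceil2\sqrt{|X|}\,\rceil\ge|X|$. So the partition theorem applies.

Let $\beta$ count the singleton components lying in $S'\cap S''$. Then
$\beta\le\sigma$ and $\beta\le|S'\cap S''|=22-n$. The projection of $S'$ to $D$
and the projection of $S''$ to $E$ each have $d\ge23$. Bound their spans from
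above, one component at a time, using \eqref{eq:split}:
\[
 46\le\sigma+\beta+\sum_Z(h(Z)+1)=d(S)+\beta+c .
\]
Thus $c\ge45-2n-\beta$, and
\begin{equation}\label{eq:count}
 \sum_Z(4-h(Z))=4c-d(S)+\sigma\ge179-10n-3\beta\ge113-7n\ge8 .
\end{equation}

Only components with $h(Z)\le3$ contribute positively to this sum. They have
$h_1+h_2\le4$, and $h(Z)\ge2$ by Lemma~\ref{lem:circuits}(a).

If $h_1=1$, then $Z$ is a dependent subset of a row with at least three terms.
There is at most one such row, because $n-u\le3$, and its total nullity is at most
one. So there is at most one such $Z$ over all modes. The same holds for $h_2=1$.
These components contribute at most $4$.

Otherwise $h_1=h_2=2$, so $h(Z)=3$ and $|Z|\ge4$. Such a $Z$ meets at most three
rows, since four terms of $D$ span at least three dimensions in each mode. It
cannot meet only two, since it would then be disconnected. Its rows therefore
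index a dependent triple of $D$, and its mode is $A$. Components of this kind are
thus disjoint, and each contains two terms of one row. There are at most
$n-u\le3$ of them, and each contributes $1$.

The sum in \eqref{eq:count} is therefore at most $7$, a contradiction.
\end{proof}

\begin{theorem}[Confinement through fifteen terms]\label{thm:fifteen}
Let $D_1,\dots,D_m$ be admissible. Then $D_1\otimes\dots\otimes D_m$ is
admissible. If $S$ is a subset with at most fifteen terms, then every minimal
complex decomposition of $T_S$ is obtained from $S$ by replacing a subset of a
single line with a minimal decomposition of that subset's sum.
\end{theorem}

\begin{proof}
A subset of $D\otimes E$ with one row or one column is a copy of a subset of $E$
or $D$. Hence Lemmas~\ref{lem:few} and~\ref{lem:circuits}(a) show that a product
of two admissible decompositions is admissible. Induction gives the first
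assertion.

By Theorem~\ref{thm:local}, a piece $R$ of $S$ satisfies $s(R)\le s(F)$ for all
nonempty $F\subseteq R$, and in particular $s(R)\le1$. Apply
Lemmas~\ref{lem:few} and~\ref{lem:many} with $D=D_1$ and
$E=D_2\otimes\dots\otimes D_m$. They show that a set of at most fifteen terms with
this property has only one row or only one column. By induction $R$ lies in a
line. If $|R|\ge2$, then $s(R)\le1$ and admissibility force $|R|\ge10$. So at most
one piece has more than one term, and all other terms are retained.
\end{proof}

\begin{corollary}\label{cor:48}
Over $\bbC$, for every $m\ge1$, we have
$\Delta_{D(2)^{\otimes m}}(k)=\Delta_{D(2)}(k)$ for $k\le15$. Moreover
$\srho(D(2)^{\otimes m})=11$ and $\rho(D(2)^{\otimes m})\ge12$.
\end{corollary}

\begin{proof}
Every line is a copy of $D(2)$. Combine Theorem~\ref{thm:fifteen} with
Proposition~\ref{prop:input}.
\end{proof}

\section{Comparison with earlier criteria}\label{sec:compare}

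\paragraph{Splitting and substitution.}
For matrices, Theorem~\ref{thm:excess} is Sylvester's inequality. When $T_E$ has
rank one, it is the case of the Lovitz--Petrov splitting theorem \cite{LP} that
concerns minimal vanishing sums. What is added here is an arbitrary sum $T_E$,
entering through its true rank. The projection in the proof is the classical
substitution step. Ballico \cite{Ba} studied the related existence question for
irredundant decompositions that leave the supports of their sum.

\paragraph{Kruskal bounds.}
Kruskal's theorem applies directly to a power of a $\kappa$-independent
decomposition, as does its border-rank version \cite{BL}; see
\cite[Thm.~2.10]{Ag}. These certify blocks of up to about $3\kappa/2$ terms.
Theorem~\ref{thm:product} reaches about twice as far, into a range where blocks of
$D$ may themselves be shortenable. For $D(2)^{\otimes m}$, the Kruskal profile
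$(2,3,3)$ certifies only level three.

\paragraph{Nonmultiplicativity.}
For $\kappa=2$, the final identity in the proof of Theorem~\ref{thm:sharp} is the
one used in \cite[Prop.~14]{CJZ} to prove $\rank(W\otimes W)\le8$. For even
$\kappa$, the value of $\rank H_0$ also follows from Holden's formula for Hankel
tensors, as stated in \cite[Prop.~4.3]{Li}. Proposition~\ref{prop:strong} applies
trilinear aggregation \cite{Pan} with polynomially varying factors.

\paragraph{Direct sums.}
Rank is not additive in general \cite{Sh}. It is additive when the rank of one
summand is determined by the substitution method \cite[Thm.~4.1]{LM}, and when one
summand is a complex Hankel tensor or meets the elimination criterion of
\cite{Li}. Corollary~\ref{cor:sum} below overlaps with these results. Its
hypothesis involves only factor spans, and its conclusion describes every minimal
decomposition.

\section{Consequences}

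\begin{corollary}
Let $m\ge1$. A complex decomposition of $\M{4^m,4^m,4^m}$ with fewer than $48^m$
terms discards at least thirteen summands of $D(2)^{\otimes m}$. If it discards
$k\le15$, then $\M{4,4,4}$ has a complex decomposition of length at most $47$ that
discards at most $k$ summands of $D(2)$.
\end{corollary}

\begin{proof}
The discarded summands form a set of positive defect. Apply
Corollary~\ref{cor:48}.
\end{proof}

\begin{corollary}
Every other complex $48^m$-term decomposition of $\M{4^m,4^m,4^m}$ discards at
least twelve summands of $D(2)^{\otimes m}$. The bound is attained, and only by
twelve-term replacements of $D(2)$ performed inside one line.
\end{corollary}

\begin{proof}
Cancel the common summands. If at most twelve remain, both remainders are minimal
by Corollary~\ref{cor:48}. Theorem~\ref{thm:fifteen} places the discarded terms in
one line, where the strong radius is exactly $11$.
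\end{proof}

\begin{corollary}\label{cor:sum}
Over any field, suppose $d(U)\ge2|U|+1$ for every nonempty $U\subseteq G$. Then
$\rank(H\oplus T_G)=\rank H+|G|$ for every three-way tensor $H$. Every minimal
decomposition of $H\oplus T_G$ is a union of minimal decompositions of $H$ and of
$T_G$.
\end{corollary}

\begin{proof}
Let $F$ be a minimal decomposition of $H$. A piece $R$ of $F\sqcup G$ meeting both
parts would have $s(R)=s(R\cap F)+s(R\cap G)>s(R\cap F)$, contrary to
Theorem~\ref{thm:local}. So each piece lies in $F$ or in $G$. Finally, $G$ is
minimal by Corollary~\ref{cor:lp}.
\end{proof}

\section{Data and scope}

The only computer-assisted input is Proposition~\ref{prop:input}. It is quoted
from \cite{Ag}, and its certificates were not rerun for this article.
Sections~\ref{sec:local}--\ref{sec:sharp}, Theorem~\ref{thm:fifteen} and
Corollary~\ref{cor:sum} do not depend on it.

For odd $\kappa$, we do not decide whether the general rank threshold is
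$3\kappa-2$ or $3\kappa-1$. For the strong radius there is a gap between the
linear bound of Theorem~\ref{thm:product} and the cubic bound of
Proposition~\ref{prop:strong}. Level fifteen is not claimed to be optimal for
$D(2)$. We prove nothing about border radii and give no new bound on the rank of
matrix multiplication.

\end{document}
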